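# Haar-wavelet deblurring with a binomial blur is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-coordinate and multilevel forward-backward algorithms speed up wavelet deblurring in practice. We ask whether they can reach the efficiency of linear multigrid, and we give a worst-case obstruction. The image has $N$ pixels, and the blur is the binomial (discrete Gaussian) mask of radius $q$ with zero boundary values. The Haar coefficients carry an $\ell_1$ or log-sum penalty of weight $\lambda=N^{-10q}$, and the task is to find a $\lambda^2$-critical point. We prove that linear programs can be encoded in the observation alone. A feasible system of $k$ linear equations in $k$ unknowns from $[0,1]$, with $L$-bit data and $2^L\ge2k$, is solved to $L$ bits by deblurring one image of side $O(kL^2)$ with $q=L$. For every fixed $q$, including the $3\times3$ mask, the task is P-hard. Hence polylogarithmically many parallel cycles cannot solve it unless P = NC. For the $\ell_1$ penalty we also prove an unconditional bound. Schemes that combine thresholding with arbitrary data-independent linear operators, and whose steps leave the minimizer fixed, need $\Omega(N^{(2q-1)/(2q+1)}/\log N)$ thresholding rounds to halve the error.

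## 1 Introduction

This paper studies the worst-case cost of the restoration problem

$$
\widehat x\in\operatorname*{Argmin}_{x\in\mathbb R^N}\ \Psi(x):=\frac12\|AW^*x-z\|^2+\lambda\sum_{e=1}^N\rho(|x_e|).\tag{1}
$$

Here $z$ is an observed image with $N=n^2$ pixels, $A$ is a blur, $W$ is the orthonormal Haar transform, and $W^*\widehat x$ is the restored image. The usual penalties are $\rho(t)=t$ and $\rho(t)=\log(1+t)$.

**State-of-the-art on block and multilevel methods.** The standard algorithms for (1) are forward-backward (FB) splitting [2] and its inertial version [3]. They are slow when the blur nearly removes some frequencies. This has motivated multilevel methods [4, 5] and, more recently, adaptive subband selection [6], multilevel preconditioning [7] and wavelet V-cycles [8].

Briceño-Arias, Gonçalves, Lauga, Pustelnik and Riccietti [1] show that two-level FB for (1) is a block-coordinate method with a hierarchical update rule. They establish convergence to a critical point for parallel, essentially cyclic rules. They also observe large gains on (1) with a truncated Gaussian blur and the log-sum penalty.

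Their work raises the question of how large the gain can be. For linear elliptic equations, multigrid obtains each digit of accuracy with a bounded number of cycles of linear cost. Multigrid has been extended to obstacle problems [9]. Nearly linear time is also attainable for Laplacian problems with sign constraints [10] and for linear programs of small treewidth [11]. One may hope that a suitable update rule or coarse model achieves the same for (1).

**Hardness of structured problems.** The closest results we know are those of Kyng and Zhang [12] and of Ding, Kyng and Zhang [13]. The former reduce general linear systems to structured ones, including total variation matrices on general graphs. The latter reduce linear programming to two-commodity flow. The P-completeness of linear programming goes back to [14].

In these reductions the matrix or the graph is built from the instance. In (1), the blur, the basis and the weight are prescribed, and only the observation is free. We know of no earlier reduction of linear programming to this setting.

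**Contribution: limits of multilevel acceleration.** We take the binomial blur of radius $q$, the weight $\lambda=N^{-10q}$ and the tolerance $\lambda^2$.

Our first contribution is to encode linear feasibility problems over a box in the observation $z$ (Theorem 3.6). When $q$ equals the number of bits of the data, the reduction preserves the input size up to a polynomial in that number. A deblurring algorithm of cost $N(q\log N)^{O(1)}$ would therefore solve dense linear programs over a box in nearly linear time (Corollary 3.7).

Our second contribution is that the task is P-hard for each fixed $q\ge1$ (Corollary 3.8). Unless P = NC, no method with parallelizable cycles solves it in polylogarithmically many cycles, even if its coarse models adapt to the iterate.

Our third contribution needs no complexity hypothesis. For the $\ell_1$ penalty and fixed $q$, we prove a polynomial lower bound on the number of thresholding rounds (Theorem 4.1). It applies to consistent schemes with data-independent linear operators, which include every prescribed update rule of [1].

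These are asymptotic worst-case results with large constants. They are compatible with the gains observed on natural images.

**Outline.** Section 2 defines the two problems that we compare. Section 3 gives the reduction and its consequences. Section 4 proves the unconditional bound.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\delta_i$ for the unit vectors, and $1_S$ for the indicator vector of a set $S$. We set $\Phi=AW^*$. A point $x$ is *$\varepsilon$-critical* if $\operatorname{dist}(0,\partial\Psi(x))\le\varepsilon$, where $\partial$ is the limiting subdifferential. NC is the class of problems solved by uniform circuits of polynomial size and polylogarithmic depth.

## 2 Deblurring and linear feasibility problems

### 2.1 Assumptions on the model

**Assumption 1.** Let $q,J\ge1$ be integers, and let $n\ge4$ be a multiple of $2^J$.

- **A1** $A=A_1\otimes A_1$, where $A_1=T^q$ and $T=\frac14\operatorname{tridiag}(1,2,1)\in\mathbb R^{n\times n}$.
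- **A2** $W$ is the two-dimensional orthonormal Haar transform with $J$ decomposition steps.
- **A3** $\rho$ is continuously differentiable on $[0,\infty)$, $\rho'(0)=1$, and $\rho'$ is 1-Lipschitz.

The case $J=1$ is the four-block decomposition of [1]. The penalty $\log(|t|+\epsilon)$ used there reduces to $\log(1+|t|)$ by rescaling.

Pixels are indexed by $\{0,\dots,n-1\}^2$. Each *approximation function* of the Haar basis equals $2^{-J}$ on one dyadic square of side $2^J$ and vanishes elsewhere. Each *detail function* has zero sum and is supported in one such square. The finest details are $\psi_i\otimes\varphi_j$, $\varphi_i\otimes\psi_j$ and $\psi_i\otimes\psi_j$, where

$$
\varphi_i=(\delta_{2i}+\delta_{2i+1})/\sqrt2,\qquad\psi_i=(\delta_{2i}-\delta_{2i+1})/\sqrt2 .
$$

The eigenvalues of $T$ are $\cos^2\frac{\pi i}{2(n+1)}\ge(n+1)^{-2}$ for $1\le i\le n$. Hence

$$
\|\Phi\|\le1,\qquad\|\Phi^{-1}\|\le(n+1)^{4q}\le\Gamma:=n^{5q}.\tag{2}
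$$

**Definition 1 (Deblurring task).** Given a rational image $z$ with $\|z\|\le1$, find a $\lambda^2$-critical point of (1) for $\lambda=N^{-10q}=n^{-20q}$.

**Remark 2.1.** Write $\rho(|t|)=|t|+\vartheta(t)$. Then $\vartheta'$ is 1-Lipschitz and $\vartheta'(0)=0$. Since $\lambda\le\Gamma^{-2}/2$, the function $\Psi$ is strongly convex, even for the log-sum penalty. For fixed $q$, FB therefore solves the task in polynomially many iterations, and spurious critical points play no role. For the $\ell_1$ penalty, the value of $\lambda$ is only a normalization, because $z$, $x$, $\lambda$ and the tolerance can be scaled together.

### 2.2 Local linear systems

**Definition 2 (Local system).** A system $Bt=b$ is *$(m,k)$-local* if its equations and unknowns are attached to sites of $\{1,\dots,m\}^2$ in such a way that:

1. each site has at most $k$ equations and at most $k$ unknowns;
2. $B_{ij}=0$ unless the sites of $i$ and $j$ differ by at most one in each coordinate.

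It is an *$L$-bit* system if $2^L\ge2mk$ and all entries of $B$ and $b$ are integers of absolute value less than $2^L$. It is *feasible* if it has a solution with entries in $[0,1]$. *Solving* it means finding $t$ with entries in $[0,1]$ and $\|Bt-b\|_\infty\le2^{-L}$.

Every row and column of $B$ has at most $9k$ nonzero entries. The input is given as $O(m^2)$ blocks of size $k\times k$. Inequalities are covered by slack variables.

For $m=1$ this is the general dense feasibility problem over a box. A linear cost is then minimized by bisection on one additional inequality. For bounded $k$, the definition describes space-varying linear constraints between neighboring pixels.

**Lemma 2.2 (Binary coefficients).** From an $L$-bit $(m,k)$-local system one can form an $(m,3kL)$-local system $B'v=b'$, with $B'$ a 0/1 matrix and $\|b'\|_\infty\le10k2^L$, such that:

1. if $Bt=b$ is feasible, then $B'v=b'$ has a solution with entries in $[0,2^L]$;
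2. if $v\ge0$ and $\|B'v-b'\|_\infty\le2^{-3L-5}$, then clipping designated entries $v_{j,0}$ to $[0,1]$ solves $Bt=b$.

*Proof.* For each $j$ and $0\le h<L$, attach unknowns $v_{j,h}$, $v'_{j,h}$ and $\bar v_{j,h}$ to the site of $j$. Impose

$$
v_{j,h}+\bar v_{j,h}=2^h,\qquad v'_{j,h}+\bar v_{j,h}=2^h,\qquad v_{j,h}+v'_{j,h}+\bar v_{j,h+1}=2^{h+1},
$$

the last equation only for $h<L-1$.

In the original equations, replace a term $B_{ij}t_j$ with $B_{ij}>0$ by the sum of the $v_{j,h}$ over the positions $h$ of the nonzero binary digits of $B_{ij}$. If $B_{ij}<0$, use the $\bar v_{j,h}$ and the digits of $|B_{ij}|$, and add $|B_{ij}|$ to the right-hand side. Item 1 holds with $v_{j,h}=v'_{j,h}=2^ht_j$ and $\bar v_{j,h}=2^h(1-t_j)$.

For item 2, let $\varepsilon=2^{-3L-5}$ and $t_j=\min(v_{j,0},1)$. Then $|v_{j,0}-t_j|\le\varepsilon$ and $|v_{j,h+1}-2v_{j,h}|\le4\varepsilon$. By induction,

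$$
|v_{j,h}-2^ht_j|\le(5\cdot2^h-4)\varepsilon,\qquad|\bar v_{j,h}-2^h(1-t_j)|\le5\cdot2^h\varepsilon .
$$

Thus $\|Bt-b\|_\infty\le(1+45k2^L)\varepsilon\le2^{-L}$. ∎

## 3 Hardness of the deblurring problem

Assumption 1 holds until Section 3.6. We first show that the blurred Haar basis behaves at a coarse scale like a redundant family of finite differences. We then build a linear system from these differences, and select them through the observation.

### 3.1 Preliminaries: a coarse model

Let $\ell\ge4$ be a multiple of $2^J$, and set

$$
D=12q\ell,\qquad\eta=(4/\ell)^{2q-1}\le1 .
$$

Let $H$ be an integer with $HD\le n$. For $1\le i\le H$, let $I_i=[(i-1)D,iD)$, and let $C_i$ be the middle third of $I_i$. For $i\ge2$, let $E_i$ be the smallest interval containing $C_{i-1}\cup C_i$. All endpoints are multiples of $2^J$.

**Lemma 3.1 (Transport by wavelets).** There are vectors $\alpha_i$, spanned by the $\varphi_j$ supported in $C_i$, and vectors $\beta_i$, spanned by the $\psi_j$ supported in $E_i$, such that $\alpha_i$ is nonnegative with sum one and

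$$
\|\alpha_i\|\le\frac1{\sqrt\ell},\qquad\|A_1(\beta_i-\alpha_i+\alpha_{i-1})\|\le\frac{\eta}{q\sqrt\ell}.\tag{3}
$$

*Proof.* We identify a vector $v$ with the polynomial $\sum_jv_jX^j$, and we use $\|uv\|\le\|u\|_1\|v\|$. Set

$$
c=\frac{1+X}2,\qquad d=\frac{1-X}2,\qquad a=\Big(\frac1\ell\sum_{j=0}^{\ell-1}X^{2j}\Big)^{2q},\qquad U=\frac{1-X^D}{1-X^2}.
$$

On vectors supported at distance at least $q$ from the boundary, $A_1$ acts as multiplication by $X^{-q}c^{2q}$.

As in the construction of Daubechies filters [15], we keep one half of the expansion of $(c+d)^{4q-1}=1$:

$$
h=\sum_{j=2q}^{4q-1}\binom{4q-1}{j}d^jc^{4q-1-j}=d^{2q}\tilde h,\qquad\|\tilde h\|_1\le4^{2q-1}.
$$

The substitution $X\mapsto-X$ exchanges $c$ and $d$, and it sends $h$ to $1-h$. Therefore

$$
g:=4c^2(1-h)+4d^2h=4c^2-4Xh
$$

is a polynomial in $X^2$, of degree at most $4q$.

Put $\alpha=ca$ and $\beta=dUag$. Since $a$, $U$ and $g$ are polynomials in $X^2$, the vector $\alpha$ is spanned by the $\varphi_j$ and $\beta$ by the $\psi_j$. Their degrees are less than $4q\ell$ and $D+4q\ell$, respectively. Moreover, $\alpha$ is nonnegative, has sum one, and satisfies $\|\alpha\|\le\ell^{-1/2}$.

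From $4cdU=1-X^D$ we obtain $\beta-(1-X^D)\alpha=-4XdUah$. Hence

$$
c^{2q}\big(\beta-(1-X^D)\alpha\big)=-X(1-X^D)\,d\,\tilde h\,(cd)^{2q-1}a .
$$

The last two factors satisfy

$$
(cd)^{2q-1}a=4^{-(2q-1)}\ell^{-2q}(1-X^{2\ell})^{2q-1}\sum_{j=0}^{\ell-1}X^{2j}.
$$

It follows that

$$
\big\|c^{2q}\big(\beta-(1-X^D)\alpha\big)\big\|\le2(2/\ell)^{2q-1}\ell^{-1/2}=4^{1-q}\eta\,\ell^{-1/2}\le\frac\eta{q\sqrt\ell}.
$$

Take $\alpha_i=X^{\min C_i}\alpha$ and $\beta_i=-X^{\min C_{i-1}}\beta$. ∎

We call $I_i\times I_j$ a *tile* and $C_i\times C_j$ its *core*. We identify the tile with the vector $\delta_i\otimes\delta_j\in\mathbb R^{H\times H}$. The restriction $\mathcal R$ and the prolongation $\mathcal P$ are the linear maps defined by

$$
(\mathcal Ru)_{ij}=\sum_{I_i\times I_j}Au,\qquad\mathcal P(\delta_i\otimes\delta_j)=\alpha_i\otimes\alpha_j .
$$

Blurring an image supported in a core preserves its sum and keeps its support inside the tile. Together with the Cauchy–Schwarz inequality, this gives

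$$
\mathcal R\mathcal P=\mathrm{Id},\qquad\|\mathcal Ru\|\le D\|Au\|,\qquad\|\mathcal P\|\le1.\tag{4}
$$

**Definition 3 (Atoms).** Let $\Delta_i=\delta_i-\delta_{i-1}$. An *atom* is one of the following coarse vectors $e$, up to sign. We associate with it a set $F(e)$ of Haar functions and an image $u_e$ in their span.

| Type | $e$ | $F(e)$ | $u_e$ |
|---|---|---|---|
| monopole | $\delta_i\otimes\delta_j$ | all those supported in $C_i\times C_j$ | $\alpha_i\otimes\alpha_j$ |
| dipole | $\Delta_i\otimes\delta_j$ | the $\psi\otimes\varphi$ supported in $E_i\times C_j$ | $\beta_i\otimes\alpha_j$ |
| dipole | $\delta_i\otimes\Delta_j$ | the $\varphi\otimes\psi$ supported in $C_i\times E_j$ | $\alpha_i\otimes\beta_j$ |
| quadrupole | $\Delta_i\otimes\Delta_j$ | the $\psi\otimes\psi$ supported in $E_i\times E_j$ | $\beta_i\otimes\beta_j$ |

Fix a set $\mathcal E$ of atoms, and distinct *output tiles* $o_j$ whose monopoles are not in $\mathcal E$. Let $F$ consist of the sets $F(e)$ for $e\in\mathcal E$, together with the detail functions supported in the output cores. Let $F_+$ consist of the approximation functions supported in the output cores. The sets $F$ and $F_+$ are disjoint. Define the cone of coefficient vectors

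$$
\mathcal K=\{y\in\mathbb R^N:\ y=0\text{ outside }F\cup F_+,\ \ y\ge0\text{ on }F_+\}.\tag{5}
$$

Let $t_j(y)$ be the sum of the pixels of $W^*y$ over the core of $o_j$. It equals $2^J$ times the sum of the approximation coefficients in that core. Thus $t_j\ge0$ on $\mathcal K$, $t_j(1_F)=0$, and $|t_j(y)|\le n\|y\|$.

For a family $c=(c_e)_{e\in\mathcal E}$, we write $\|c\|_*$ for the Euclidean norm of its dipole and quadrupole entries.

**Proposition 3.2 (Coarse model).**

1. For every $y\in\operatorname{span}\mathcal K$, we have $\mathcal RW^*y-\sum_jt_j(y)o_j\in\operatorname{span}\mathcal E$.
2. Let $v=\sum_jt_jo_j+\sum_{e\in\mathcal E}c_ee$ with $t\ge0$. If $y^*$ minimizes $\|\Phi y-A\mathcal Pv\|$ over $\mathcal K$, or over $\operatorname{span}\mathcal K$, then
$$
\|\mathcal RW^*y^*-v\|\le180\,\eta\,\|c\|_* .
$$

*Proof.* **1.** The operator $\mathcal R$ is the tensor square of a one-dimensional map. This map sends a vector supported in $C_i$ to its sum times $\delta_i$. It sends a zero-sum vector supported in $E_i$ to a multiple of $\Delta_i$. Hence $\mathcal R$ sends each function of $F(e)$ to a multiple of $e$. In the core of $o_j$, it sends detail functions to zero and approximation functions to $2^Jo_j$.

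**2.** The image $u=\sum_jt_j\mathcal Po_j+\sum_ec_eu_e$ satisfies $Wu\in\mathcal K$, because $\mathcal Po_j$ is nonnegative and supported in the core of $o_j$.

The error $A(u_e-\mathcal Pe)$ vanishes for a monopole. By (3), its norm is at most $\eta/(q\ell)$ for a dipole. For a quadrupole it is at most

$$
2\cdot\frac2{\sqrt\ell}\cdot\frac\eta{q\sqrt\ell}+\frac{\eta^2}{q^2\ell}\le\frac{5\eta}{q\ell}.
$$

Each error is supported in the tiles on which $e$ is nonzero. A tile belongs to at most four dipoles and four quadrupoles. Therefore

$$
\|\Phi y^*-A\mathcal Pv\|\le\|A(u-\mathcal Pv)\|\le\sqrt8\,\frac{5\eta}{q\ell}\|c\|_*\le\frac{15\eta}{q\ell}\|c\|_* .
$$

We conclude by (4). ∎

### 3.2 Linear systems in the coarse model

Monopoles and dipoles alone describe flows in a network. Quadrupoles let flows cross, and together with monopoles they let one flow be copied into another.

**Lemma 3.3 (Layout).** Let $B$ be an $(m,k)$-local 0/1 matrix, and let $H=8k(m+2)+1$. There are a set $\mathcal E$ of atoms, output tiles $o_j$, input tiles $\iota_i$, and a linear map $\Lambda$ with the following properties.

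1. $\Lambda$ vanishes on $\mathcal E$, $\Lambda o_j=B\delta_j$, $\Lambda\iota_i=\delta_i$, and $\|\Lambda\|\le50k^{3/2}$.
2. For every $t$ there is a family $c$ such that
$$
\sum_i(Bt)_i\,\iota_i=\sum_jt_jo_j+\sum_{e\in\mathcal E}c_ee,\qquad\|c\|_*\le210\,k^2m\|t\|_\infty .
$$
3. The inputs, outputs and monopoles do not depend on the entries of $B$. Whether any other atom belongs to $\mathcal E$ depends on at most one entry.

*Proof.* Consider the grid $\{1,\dots,M\}^2$ with $M=4k(m+2)\le12km$. To the $a$-th equation of the site $(p_1,p_2)$, assign the horizontal segment with

$$
\text{row }4kp_2+k(p_1\bmod4)+a,\qquad\text{columns }4k(p_1-1)+1,\dots,4k(p_1+2).
$$

Assign vertical segments to the unknowns in the same way, exchanging the two coordinates. Collinear segments are disjoint and not adjacent. If $B_{ij}=1$, the segments of equation $i$ and unknown $j$ cross.

Represent the grid point $(x_1,x_2)$ by the tile $\mathsf p=(2x_1,2x_2)$. Denote its west, east, south and north neighbors by $\mathsf w,\mathsf e,\mathsf s,\mathsf n$. The *wire* of a horizontal segment consists of the tiles $\mathsf w,\mathsf p,\mathsf e$ of its points. The wire of a vertical segment consists of the tiles $\mathsf s,\mathsf p,\mathsf n$. Each wire has $24k+1$ tiles, and parallel wires are disjoint. Let $\iota_i$ be the west end of the wire of equation $i$, and $o_j$ the north end of the wire of unknown $j$.

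The monopoles of $\mathcal E$ are the tiles with two odd coordinates and the south ends of the vertical wires. In particular, they include the diagonal neighbors of every $\mathsf p$. We write all other atoms modulo these monopoles, so that a quadrupole has three terms. At each point of a segment we add the following atoms.

| Point | Atoms | Relations obtained |
|---|---|---|
| on a horizontal segment only | $\mathsf p-\mathsf w$, $\ \mathsf p-\mathsf e$ | $\mathsf e-\mathsf w$ |
| on a vertical segment only | $\mathsf p-\mathsf s$, $\ \mathsf p-\mathsf n$ | $\mathsf n-\mathsf s$ |
| crossing with $B_{ij}=0$ | $\mathsf p-\mathsf w-\mathsf s$, $\ \mathsf p-\mathsf e-\mathsf s$, $\ \mathsf p-\mathsf w-\mathsf n$ | $\mathsf e-\mathsf w$, $\ \mathsf n-\mathsf s$ |
| crossing with $B_{ij}=1$ | $\mathsf p-\mathsf w-\mathsf s$, $\ \mathsf p-\mathsf e-\mathsf s$, $\ \mathsf p-\mathsf n$ | $\mathsf e-\mathsf w$, $\ \mathsf n-\mathsf s-\mathsf w$ |

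Each relation is the first atom of its row minus another one. Each listed atom contains exactly one tile with two even coordinates, so it belongs to a single grid point. This proves item 3.

**1.** Define row $i$ of $\Lambda$ as the indicator of a comb. The comb consists of the wire of equation $i$ and, for each $j$ with $B_{ij}=1$, the part of the wire of $j$ north of their crossing.

This indicator vanishes on the monopoles and on the atoms in the first two rows of the table. At a crossing, its values on $(\mathsf p,\mathsf w,\mathsf e,\mathsf s,\mathsf n)$ are:

- $(1,1,1,0,B_{ij})$ if the horizontal wire is that of $i$ and the vertical wire is that of $j$;
- $(1,0,0,1,1)$ or $(0,0,0,0,0)$ if the horizontal wire is another one.

In each case it annihilates the three atoms. The values of $\Lambda$ on the inputs and outputs follow from the definition.

A comb has at most $(1+9k)(24k+1)\le250k^2$ tiles, and a tile lies in at most $10k$ combs. The Schur test gives $\|\Lambda\|^2\le2500k^3$.

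**2.** Modulo monopoles, the vertical relations along the wire of $j$ sum to $o_j$ minus the tiles $\mathsf w$ of the crossings with $B_{ij}=1$. For each such crossing, the horizontal relations to its west sum to $\mathsf w-\iota_i$. This expresses $o_j-\sum_iB_{ij}\iota_i$ in terms of $\mathcal E$.

Multiply by $t_j$ and sum over $j$. In absolute value, a vertical relation receives a coefficient at most $\|t\|_\infty$, and a horizontal one at most $9k\|t\|_\infty$. There are at most $3M^2$ dipoles and quadrupoles. Hence

$$
\|c\|_*\le10\sqrt3\,kM\|t\|_\infty\le210\,k^2m\|t\|_\infty .\qquad∎
$$

**Proposition 3.4 (Constrained least squares).** In the setting of Lemma 3.3, suppose that $HD\le n$ and that $Bt=b$ for some $t\ge0$. Set $w=A\mathcal P\sum_ib_i\iota_i$. If $y^*$ minimizes $\|\Phi y-w\|$ over $\mathcal K$, or over $\operatorname{span}\mathcal K$, then

$$
\|B\,t(y^*)-b\|\le2^{21}k^4m\,\eta\,\|t\|_\infty .
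$$

*Proof.* Let $v=\sum_ib_i\iota_i$. The first items of Proposition 3.2 and Lemma 3.3 give

$$
B\,t(y^*)-b=\Lambda(\mathcal RW^*y^*-v).
$$

Apply their second items, and note that $50\cdot180\cdot210<2^{21}$. ∎

### 3.3 Choice of the observation

Problem (1) has no constraints. We impose the cone (5) by prescribing a subgradient, a device also used to generate test instances for $\ell_1$ solvers [16].

**Lemma 3.5 (Encoding a cone).** Let $F$ and $F_+$ be disjoint, and let $\|w\|\le n^q$. Let $y^*$ minimize $\|\Phi y-w\|$ over the cone (5). With $\lambda=n^{-20q}$, set

$$
z=\lambda\big(\Gamma\,\Phi1_F+n^{-q}w+A^{-1}W^*1_{F\cup F_+}\big).\tag{6}
$$

Then $\|z\|\le1$, and every $\lambda^2$-critical point $x$ of (1) satisfies

$$
\big\|n^q(x/\lambda-\Gamma1_F)-y^*\big\|\le6n^{-3q}.
$$

*Proof.* By (2), $\|z\|\le3\lambda\Gamma n\le1$.

The vector $\Phi y^*$ is the projection of $w$ onto a closed convex cone. Thus $\|\Phi y^*\|$ and $\|\Phi y^*-w\|$ are both at most $n^q$, and $\|y^*\|\le\Gamma n^q$. Define

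$$
x^*=\lambda(\Gamma1_F+n^{-q}y^*),\qquad G=n^{-q}\Phi^*(\Phi y^*-w).
$$

Then $x^*\ge0$, $\|x^*\|\le2\lambda\Gamma n$ and $\|G\|\le1$. The optimality conditions for $y^*$ give $G=0$ on $F$. On $F_+$ they give $G_e\ge0$ and $G_ey^*_e=0$. Since $x^*$ vanishes outside $F\cup F_+$, we obtain

$$
\Phi^*(z-\Phi x^*)=\lambda(1_{F\cup F_+}-G)\in\lambda\,\partial\|\cdot\|_1(x^*).
$$

So $x^*$ minimizes $\Psi_1=\frac12\|\Phi\cdot-z\|^2+\lambda\|\cdot\|_1$, which is $\Gamma^{-2}$-strongly convex.

By Remark 2.1, $\Psi-\Psi_1$ is continuously differentiable, and its gradient at $x$ has norm at most $\lambda\|x\|$. A $\lambda^2$-critical point of $\Psi$ therefore satisfies

$$
\|x-x^*\|\le\Gamma^2\big(\lambda^2+\lambda\|x^*\|+\lambda\|x-x^*\|\big).
$$

As $\lambda\Gamma^2\le1/2$, this gives $\|x-x^*\|\le6\Gamma^3n\lambda^2$. Multiplying by $n^q/\lambda$ yields the bound $6n^{1-4q}\le6n^{-3q}$. ∎

### 3.4 Main result: reduction of linear programming to deblurring

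**Theorem 3.6.** There is an absolute constant $C$ with the following property. Let $q,J\ge1$, and let $Bt=b$ be an $L$-bit $(m,k)$-local system. One can compute a side length

$$
n\le C\,2^J\,qL\,2^{12L/q}\,mk,
$$

a rational $n\times n$ image $z$ with $\|z\|\le1$, and disjoint squares $Q_j$ of pixels, such that the following hold for the model of Assumption 1 with $\lambda=N^{-10q}$.

1. If the system is feasible and $x$ is any $\lambda^2$-critical point of (1), then the numbers
$$
\frac{n^q}{\lambda}\sum_{Q_j}W^*x,
$$
clipped to $[0,1]$, solve the system.
2. The entries of $z$ have $O(q\log N)$ bits. The computation takes $N(q\log N)^{O(1)}$ bit operations. It can also be done by uniform circuits of size $N^{O(1)}$ and depth $(q\log N)^{O(1)}$.

The image $z$ does not depend on $\rho$. For $J=1$ and $q=L$, its side is $O(mkL^2)$.

*Proof.* Form the system $B'v=b'$ of Lemma 2.2, and set $k'=3kL$. Since $2mk\le2^L$ and $L\le2^L$, we have $mk'\le2^{2L+1}$.

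Let $\ell$ be the smallest multiple of $2^J$ with

$$
(\ell/4)^{2q-1}\ge2^{12L+31}.
$$

Apply Lemma 3.3 to $B'$, and take $n=HD$. This gives the stated bound on $n$, as well as

$$
\eta\le2^{-12L-31},\qquad n^{2q}\ge2^{12L+31}.\tag{7}
$$

Let $w=A\mathcal P\sum_ib'_i\iota_i$. There are at most $m^2k'$ equations, so

$$
\|w\|\le\|b'\|\le mk'\cdot10k2^L\le2^{4L+4}\le n^q .
$$

Define $z$ by (6). Let $Q_j$ be the core of the output tile of $v_{j,0}$. This construction does not use feasibility.

**1.** Let $y^*$ minimize $\|\Phi y-w\|$ over $\mathcal K$, and set $v^*=t(y^*)\ge0$. By Lemma 2.2, Proposition 3.4 and (7),

$$
\|B'v^*-b'\|\le2^{21}\cdot2^{8L+4}\cdot2^{-12L-31}\cdot2^L=2^{-3L-6}.
$$

Let $v$ be the positive part of $n^q\lambda^{-1}t(x)$. Recall that $t(1_F)=0$ and that each output functional has norm at most $n$. Lemma 3.5 then gives $\|v-v^*\|_\infty\le6n^{-2q}$.

A row of $B'$ has at most $9k'\le2^{2L+5}$ nonzero entries. By (7),

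$$
\|B'v-b'\|_\infty\le2^{-3L-6}+2^{2L+5}\cdot6\cdot2^{-12L-31}\le2^{-3L-5}.
$$

Item 2 of Lemma 2.2 proves the claim.

**2.** The table in Lemma 3.3 determines $F$ and $F_+$ by a bounded number of lookups per coefficient. The vector $\alpha$ is obtained by $O(q)$ moving averages. The two-dimensional Haar functions have dyadic rational entries. With indices starting at one,

$$
(T^{-1})_{ij}=\frac{4(-1)^{i+j}\min(i,j)\,(n+1-\max(i,j))}{n+1},
$$

so $T^{-1}$ is applied by two prefix sums.

Formula (6) is therefore evaluated exactly by $O(q+J)$ passes of local operations and prefix sums. All numbers have a common denominator, and they have $O(q\log N)$ bits because $L=O(q\log N)$ by (7). The bounds on work and depth follow. ∎

The proof has three ingredients.

1. **Coarse model.** Near the Nyquist frequency, the blur removes the oscillation of a slowly modulated train of wavelets and keeps the derivative of its envelope. The orthonormal basis thus acts as a redundant family on the tiles. This step is what allows a prescribed matrix to replace the instance-dependent matrices of [12, 13].
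2. **Layout.** Two signals cross by being added and then recovered by subtraction, as in planar circuits [17]. The diagonal details provide this operation.
3. **Observation.** Formula (6) decides which coefficients are free, nonnegative or zero, although all of them carry the same weight.

### 3.5 Some consequences

We now fix $J$ and $\rho$, and consider observations whose entries have $O(q\log N)$ bits.

**Corollary 3.7 (Running time).** Let $a\ge1$.

1. If one algorithm solves the deblurring task for all $q$ in time $N^a(q\log N)^{O(1)}$, then feasible $L$-bit $(m,k)$-local systems can be solved in time $(mk)^{2a}L^{O(1)}$.
2. If the task can be solved in time $O(N^a)$ for each fixed $q$, then such systems with $L=O(\log(2mk))$ can be solved in time $O((mk)^{2a+\delta})$ for every $\delta>0$.

*Proof.* Apply Theorem 3.6, with $q=L$ for item 1 and with a sufficiently large constant $q$ for item 2. ∎

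For $a=m=1$, item 1 would solve dense linear programs over a box in time $k^2L^{O(1)}$. For comparison, the bound of [18] is at least the cost of multiplying two $k\times k$ matrices. In the same way, a nearly linear solver for (1) would be a nearly linear solver for every local system.

For a fixed blur, the reduction has polynomial size when $L$ is logarithmic. We therefore need linear programs that remain P-hard at inverse polynomial accuracy. We obtain them from the following theorem of Goldwasser, Kalai and Rothblum [19]:

> Every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time.

The maximal acceptance probability may be taken to be at least $2/3$ for words in the language and at most $1/3$ for the other words.

**Corollary 3.8 (P-hardness for a fixed blur).** Fix $q\ge1$. If the deblurring task is solved by uniform circuits of polynomial size and polylogarithmic depth, then P = NC.

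*Proof.* Fix a language in P and an input word. The configurations of its verifier, with a time counter, form an acyclic graph of polynomial size and of depth $h$. This graph is computable in logarithmic space.

A nonterminal configuration $c$ has two successors $c'$ and $c''$, possibly equal. The successor is chosen either by a coin or by a bit from the prover. Since the coins are public, the maximal acceptance probability $V_c$ is respectively the average or the maximum of $V_{c'}$ and $V_{c''}$.

Consider unknowns $t_c\in[0,1]$ subject to:

- $t_c=1$ at accepting configurations;
- $2t_c\ge t_{c'}+t_{c''}$ at coin configurations;
- $t_c\ge t_{c'}$ and $t_c\ge t_{c''}$ at prover configurations;
- $3t_{c_0}\le1$ at the initial configuration $c_0$.

Slack terms $3s$ with $s\in[0,1]$ turn these constraints into a $(1,k)$-local system with bounded coefficients and polynomial $k$. Regard it as an $L$-bit system, with $L$ logarithmic and $2^L>3(h+2)$.

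If the word is not in the language, the choice $t=V$ shows that the system is feasible. Suppose that the word is in the language and that some vector in the box has residual at most $2^{-L}$. Backward induction gives

$$
t_{c_0}\ge V_{c_0}-(h+1)2^{-L}>\tfrac13+2^{-L},
$$

which contradicts the last constraint.

To decide the language, we apply Theorem 3.6, solve the deblurring task, decode, and test the residual. The image has polynomial size, and each of these steps is in NC. ∎

Convolutions, wavelet transforms, thresholding, scalar products and comparisons all have polylogarithmic depth. So do exact linear solves [20], even when the matrix depends on the current support. Consider any uniform method whose cycle consists of polylogarithmically many such operations, on numbers of polynomial length. Unless P = NC, it cannot solve the task in polylogarithmically many cycles. This holds already for the $3\times3$ blur and the four blocks of [1].

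### 3.6 Other masks

P-hardness does not depend on the exact binomial weights.

**Proposition 3.9.** Let $\kappa$ be a fixed, symmetric, finitely supported mask with nonnegative rational entries of sum one. Suppose that its transfer function $\hat\kappa$ is nonnegative and vanishes at $\pi$. Replace $A_1$ by the Toeplitz matrix of $\kappa$. Then Corollary 3.8 holds with $\lambda=N^{-10q'}$, for some integer $q'\ge1$ depending on $\kappa$.

*Proof.* The zero at $\pi$ has even order. Hence $\kappa=\frac14(X^{-1}+2+X)\kappa'$ for a Laurent polynomial $\kappa'$. Once $\ell$ exceeds the radius of $\kappa$, Sections 3.1 and 3.2 apply with $q=1$ and with $\eta$ multiplied by $\|\kappa'\|_1$. Enlarging $\ell$ by a constant factor compensates for this loss.

For a unit vector $v\in\mathbb R^n$, we have $\langle A_1v,v\rangle=\frac1{2\pi}\int\hat\kappa|\hat v|^2$ and $|\hat v|^2\le n$. Remove equal intervals of total length $\pi/n$ centered at the zeros of $\hat\kappa$. At least half of the mass of $|\hat v|^2$ remains, and on the remaining set $\hat\kappa\ge n^{-O(1)}$. Thus (2) holds with some $q'$ in place of $q$.

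Lemma 3.5 uses only (2) and the symmetry of $A$, so it applies with $q'$. The inverse of $A_1$ is computable in NC [20]. The rest of the proof is unchanged. ∎

## 4 Multilevel forward-backward as a polynomial in the support

In this section, A1 and A2 hold, $\rho(t)=t$, and $\lambda>0$ is arbitrary. We write $\widehat x(z)$ for the unique minimizer of (1). We bound the number of thresholding steps, and treat all linear operations as free.

**Definition 4 (Consistent scheme).** A *$K$-round scheme* maps $(z,x^0)$ to $x^{\rm out}$ by

$$
x^r=\operatorname{soft}_{\lambda\tau_r}\big(\mathcal L_r(z,x^0,\dots,x^{r-1})\big)\quad(1\le r\le K),\qquad x^{\rm out}=\mathcal L_{K+1}(z,x^0,\dots,x^K).
$$

Here $\operatorname{soft}$ is componentwise soft thresholding, the $\tau_r$ are vectors of positive step sizes, and the $\mathcal L_r$ are affine maps. They may depend on $n$, $q$, $J$ and $\lambda$, but not on $z$ or $x^0$. The scheme is *consistent* if $x^0=\widehat x(z)$ implies $x^1=\dots=x^K=x^{\rm out}=\widehat x(z)$.

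This class contains:

- the algorithm of [1] with any prescribed update rule and step sizes, since selecting blocks is a linear operation;
- its inertial variants with prescribed parameters;
- ADMM with exact linear solves and initial multiplier $\Phi^*(z-\Phi x^0)$;
- any correction $x\mapsto x+Z(\mathrm{FB}(x)-x)$ with a fixed matrix $Z$, such as a linear multigrid cycle.

It excludes coarse operators rebuilt from the current support, which are covered by Corollary 3.8. Ill-conditioning alone gives no lower bound for this class, since a scheme may apply $\Phi^{-1}$ at no cost.

**Theorem 4.1.** Fix $q,J\ge1$. There is $c>0$ such that the following holds for every sufficiently large multiple $n$ of $2^J$. Suppose that a consistent $K$-round scheme satisfies

$$
\|x^{\rm out}-\widehat x(z)\|\le\tfrac12\|x^0-\widehat x(z)\|
$$

for every $z$ and every $x^0$ in some neighborhood of $\widehat x(z)$. Then

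$$
K\ge c\,\frac{N^{(2q-1)/(2q+1)}}{\log N}.
$$

The same conclusion holds if both errors are measured in the norm $\|\Phi\cdot\|$.

*Proof.* We use the polynomial method [21, 22]. The scheme yields a polynomial of low degree in the support of the solution, whereas the solution can compute a parity.

**1. Linearization.** For $x,p\in\mathbb R^N$, set $z(x,p)=\Phi x+\lambda A^{-1}W^*p$. If $p\in\partial\|\cdot\|_1(x)$, then $\widehat x(z(x,p))=x$. For such pairs with $x_e\ne0$, consistency forces

$$
\mathcal L_r(z(x,p),x,\dots,x)_e=x_e+\lambda\tau_{r,e}\,p_e\qquad(1\le r\le K).
$$

These pairs form a product of $N$ subsets of the plane, none of which lies in a line. They therefore affinely span $\mathbb R^{2N}$, and the identity holds for all $(x,p)$.

For an index set $S$, let $z_S=z(1_S,1_S)$. At $(z,x^0)=(z_S,1_S)$, each argument of the thresholding is strictly above the threshold on $S$ and is zero outside $S$. Near this point, each thresholding is thus affine, with linear part $\operatorname{diag}(1_S)$. By induction,

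$$
x^{\rm out}-1_S=M_S(x^0-1_S)+R_S(z-z_S),
$$

where the entries of $M_S$ and $R_S$ are polynomials of degree at most $K$ in $1_S$. By hypothesis, $M_S$ has norm at most $1/2$ for the chosen error norm.

Let $\Phi_S^\dagger w$ denote the minimizer of $\|\Phi y-w\|$ over vectors supported in $S$. Near $z_S$, the optimality conditions give $\widehat x(z)=1_S+\Phi_S^\dagger(z-z_S)$. Consistency then yields $\Phi_S^\dagger=M_S\Phi_S^\dagger+R_S$. We iterate this identity and use (2) together with $\|\Phi\Phi_S^\dagger w\|\le\|w\|$. For either error norm and every $\nu\ge1$, we obtain

$$
\Big\|\Phi_S^\dagger w-\sum_{i=0}^{\nu-1}M_S^iR_Sw\Big\|\le2^{-\nu}\,\Gamma\,\|w\|.\tag{8}
$$

The sum has degree at most $K\nu$ in $1_S$.

**2. A parity instance.** Number the sites of $\{1,\dots,m\}^2$ from $0$ to $P=m^2-1$ along a path of adjacent sites. For $s\in\{0,1\}^P$, consider the $(m,2)$-local 0/1 system

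$$
t_0=0,\qquad t_i+\bar t_i=1\quad(0\le i\le P),\qquad t_i+s_it_{i-1}+(1-s_i)\bar t_{i-1}=1\quad(1\le i\le P).
$$

Its solution has entries in $\{0,1\}$, and $t_P$ is the parity of $s$. For any other vector, the error in $t_P$ is at most the $\ell_1$ norm of the residual.

Let $\ell$ be the smallest multiple of $2^J$ with $\eta\le2^{-29}m^{-2}$. Then $HD=O(m^{(2q+1)/(2q-1)})$. We can therefore ensure $HD\le n$ with

$$
P\ge c'N^{(2q-1)/(2q+1)},
$$

where $c'>0$ depends only on $q$ and $J$.

Apply Lemma 3.3, and set $S(s)=F\cup F_+$. The image $w$ of Proposition 3.4 does not depend on $s$, and $\|w\|\le\sqrt2\,m\le n$. That proposition, applied over $\operatorname{span}\mathcal K$, gives

$$
\big|t_P(\Phi_{S(s)}^\dagger w)-\operatorname{parity}(s)\big|\le\sqrt2\,m\cdot2^{25}m\,\eta\le\tfrac18 .
$$

**3. Degree count.** A Haar function lies in $F(e)$ for at most four dipoles or quadrupoles $e$. By item 3 of Lemma 3.3, each entry of $1_{S(s)}$ depends on at most four bits of $s$. It is therefore a polynomial of degree at most four in $s$.

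Take $\nu=\lceil\log_2(8\Gamma n^2)\rceil$ in (8), and apply the functional $t_P$, whose norm is at most $n$. We obtain a polynomial $Q$ of degree at most $4K\nu$ such that

$$
|Q(s)-\operatorname{parity}(s)|\le\tfrac14\qquad\text{for all }s\in\{0,1\}^P .
$$

Every term of the sum $\sum_s(-1)^{s_1+\dots+s_P}(Q(s)-\frac12)$ is then negative. This sum vanishes for every polynomial of degree less than $P$. Hence $4K\nu\ge P$, and the theorem follows from $\nu=O(\log N)$. ∎

Up to the logarithm, the bound is $N^{1/3}$ for the $3\times3$ mask and $N^{3/5}$ for the $5\times5$ mask. The exponent tends to one as the blur widens.

## 5 Conclusion

With a binomial blur, Haar deblurring at high accuracy contains linear programming, although only the observation is free. A solver of cost $N(q\log N)^{O(1)}$ would solve dense linear programs over a box in nearly linear time. For a fixed blur, a polylogarithmic number of parallel cycles would imply P = NC. For the $\ell_1$ penalty, consistent schemes with data-independent linear operators need polynomially many rounds unconditionally.

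Under these complexity hypotheses, a guarantee of multigrid efficiency for this model must restrict the observations or the accuracy. Our proofs do not cover the particular truncated Gaussian of [1], smoother wavelets, or total variation.
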